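\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\rho}{\varrho}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\zero}{\mathbf 0}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Minimax optimality of the Metropolis algorithm]
{Minimax optimality of the Metropolis algorithm on the cube
for large relaxation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider expectations with respect to an unnormalized density on
$\{0,1\}^d$ whose Metropolis chain has relaxation time at most $\tau$.
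An initial distribution bounded by $M$ times the target is given.
We prove that the least number of evaluations with which any adaptive
randomized algorithm can guarantee a root mean square error $\e\le1/2$
on the unit ball of $\ell_p$, $p\ge2$, is
$(1+o(1))\,\tau\,(2\e^{-2}+\frac14\log M)$.
This holds if $d$, $\tau/d$ and $M$ tend to infinity and the stated cost
is polynomial in $d$. The optimum is attained by the Metropolis time
average, clipped to $[-1,1]$, with half of the usual burn-in.
For the lower bound we hide a reversible Markov chain in a density in such
a way that evaluating the density is no more useful than simulating the chain.
\end{abstract}

\maketitle

\section{Introduction}

Let $\rho$ be a nonnegative function on $\{0,1\}^d$ with nonempty support $D$,
and let $\pi$ be the distribution proportional to $\rho$. We want to approximate
\[
S(f)=\sum_{x\in D}f(x)\pi(x).
\]
We can evaluate $\rho$ and $f$ anywhere, but we do not know the normalizing
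constant. The Metropolis algorithm draws $X_1$ from an initial distribution
$\nu$. From a state $x$ it proposes the point $x'$ obtained by flipping a
uniformly chosen bit, and accepts it with probability
$\min\{1,\rho(x')/\rho(x)\}$. After $n+n_0$ evaluations it returns
\[
S_{n,n_0}(f)=\frac1n\sum_{i=1}^n f(X_{i+n_0}).
\]

Let $\beta$ be the second largest absolute eigenvalue of this chain on $D$.
Suppose that $1-\beta\ge1/\tau$ and $\nu\le M\pi$. For $\|f\|_\infty\le1$,
Rudolf \cite[Theorem 11]{R1} proved a bound which gives
\[
\E|S_{n,n_0}(f)-S(f)|^2\le\frac{2\tau}{n}
+\frac{4\tau^2\sqrt M\,\beta^{n_0}}{n^2},
\]
and he derived from it a burn-in $n_0$ of about $\frac12\tau\log M$.
A small error $\e$ then costs about $\tau(2\e^{-2}+\frac12\log M)$ evaluations.

This is the cost of one method, and that method makes little use of $\rho$.
It forgets rejected proposals and only looks at neighbors of the current state.
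Other algorithms use informed proposals \cite{Za}, reweight the sample
\cite{DR}, run tempered or nonreversible chains, or try to learn the density.
Can any of them guarantee the same error at a smaller cost?

We show that, for large relaxation times, none of them can save even a fixed
percentage in the worst case, once the burn-in has been halved. Put
\begin{equation}\label{nstar}
n^*=\tau\Big(\frac{2}{\e^2}+\frac{\log M}{4}\Big).
\end{equation}
Let $\e\le1/2$, let $d$, $\tau/d$ and $M$ tend to infinity, and let $n^*$ be
polynomially bounded in $d$. Then the minimal cost over \emph{all} adaptive
randomized algorithms is $(1+o(1))n^*$, and for $\|f\|_\infty\le1$ it is attained
by $S_{n,n_0}$. The condition on $\tau$ is mild, since $\tau\ge d/2$ unless $D$ is
a single point. Theorem~\ref{main} gives the precise statement. It also covers
the $\ell_p$-balls for $p\ge2$ and some superpolynomial costs.

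Section~\ref{prel} fixes the model and collects tools. Section~\ref{bounds}
proves the upper and the lower bound and compares them with earlier work.
Its central part is Theorem~\ref{transfer}. This theorem converts lower bounds
for algorithms that can only simulate a Markov chain into lower bounds for
algorithms that can evaluate a density, with an arbitrarily small loss in the
constant. Section~\ref{burn} shows that, in the same range of parameters, a
single approximate sample costs $(\frac14+o(1))\tau\log M$ evaluations.

\section{Preliminaries}\label{prel}

\subsection{Algorithms and their cost}
The norms $\|\cdot\|_p$ are taken with respect to $\pi$, logarithms are natural,
and $f=0$ outside $D$. For $2\le p\le\infty$ let $\mathcal F_p$ be the class of
inputs $(f,\rho,\nu)$ with
\[
\|f\|_p\le1,\qquad 1-\beta\ge1/\tau,\qquad \nu\le M\pi .
\]
An algorithm knows $d,\tau,M$ and the whole distribution $\nu$. A \emph{query}
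at any $x\in\{0,1\}^d$ returns the exact values $\rho(x)$ and $f(x)$. Queries may
be adaptive and random, and all other operations are free. Let $\comp_p$ be the
least $n$ such that some algorithm with at most $n$ queries has mean square
error at most $\e^2$ for every input in $\mathcal F_p$. We may assume that the
algorithm also stops after $n$ queries on inputs outside the class.

\subsection{Dirichlet forms and subcubes}
For a real function $g$ on the cube put
\begin{align*}
\cV_\rho(g)&=\min_c\sum_x\rho(x)(g(x)-c)^2,\\
\cD_\rho(g)&=\sum_{\{x,x'\}}\min\{\rho(x),\rho(x')\}\,(g(x)-g(x'))^2,
\end{align*}
where the second sum runs over the edges of the cube. The second largest
eigenvalue $\beta_1$ of the Metropolis chain satisfies
\begin{equation}\label{gap}
1-\beta_1=\frac1d\,\inf_{\cV_\rho(g)>0}\frac{\cD_\rho(g)}{\cV_\rho(g)}.
\end{equation}
Taking for $g$ a coordinate which is not constant on $D$ gives
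$1-\beta_1\le2/d$. Note that $\cD_{\rho+\rho'}\ge\cD_\rho+\cD_{\rho'}$.

We describe a subcube $A$ by a word in $\{0,1,*\}^d$, where $*$ marks a free
coordinate. Let $U_A$ be the uniform distribution on $A$. We write $g_A$ and
$\Var_A(g)$ for the mean and variance under $U_A$, and $\cD_A$ for $\cD_{U_A}$.

\begin{lemma}\label{cube}
Let $A$ be a subcube of dimension $m$, let $x\in A$, and let $A'$ be a half of
$A$, obtained by fixing one free coordinate. Then
\[
(g_{A'}-g_A)^2\le\Var_A(g)\le\tfrac12\cD_A(g),\qquad
(g(x)-g_A)^2\le\frac{2^{m+1}}{m+1}\,\cD_A(g).
\]
\end{lemma}

\begin{proof}
In terms of the Walsh coefficients of $g$ on $A$ we have
$\cD_A(g)=2\sum_B|B|\hat g(B)^2$ and
$\Var_A(g)=\sum_{B\ne\emptyset}\hat g(B)^2$. Up to sign, $g_{A'}-g_A$ is one of
these coefficients. This proves the first claim. The second follows from the
Cauchy--Schwarz inequality and
$\sum_{B\neq\emptyset}\frac1{2|B|}\le\sum_B\frac1{|B|+1}\le\frac{2^{m+1}}{m+1}$.
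\end{proof}

\subsection{Known inequalities}
We use the following four results.

\begin{proposition}[{\cite[Proposition 6]{R1}}]\label{stat}
For an ergodic reversible chain started in $\pi$ and $\|f\|_2\le1$, the mean
square error of $S_{n,0}(f)$ is at most $2/(n(1-\beta_1))$.
\end{proposition}

\begin{proposition}[Riesz--Thorin, see {\cite[Proposition 1]{R1}}]\label{RT}
If a linear operator has norm at most $2$ on $\ell_1$ and at most $\alpha$ on
$\ell_2$, then it has norm at most $4\alpha^{2(p-1)/p}$ on $\ell_p$ for $1<p<2$.
\end{proposition}

\begin{proposition}[{Matrix Hoeffding inequality, \cite[Theorem 1.3]{Tr}}]
\label{hoeff}
The sum of $d$ independent centered symmetric $s\times s$ matrices of norm at most
$4$ has an eigenvalue larger than $t>0$ with probability at most
$s\exp(-t^2/(128d))$.
\end{proposition}

\begin{proposition}[van Trees inequality, see \cite{GL}]\label{vT}
Consider positive distributions on a finite set which depend smoothly on
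$\theta\in[-h,h]$ and have Fisher information at most $\mathcal I$. If $\theta$
has density $\frac{15}{16h}(1-\theta^2/h^2)^2$, then every estimator satisfies
$\E(\hat\theta-\theta)^2\ge(\mathcal I+10/h^2)^{-1}$.
\end{proposition}

\section{Error bounds}\label{bounds}

We first prove the upper bound. The lower bound then takes two steps. We reduce
arbitrary algorithms to simulations of a partly observed chain, and we exhibit a
chain for which simulation is expensive.

\subsection{The upper bound}
The burn-in $\frac12\tau\log M$ comes from the decay of $\nu P^t/\pi$ in $\ell_2$.
Working in $\ell_p$ with $p$ close to one saves a factor of two. The
differential inequality below is classical, compare \cite{DS}. The same factor
appears in entropy bounds for random walks on groups \cite{GMM}.

\begin{proposition}\label{mix}
For every $\delta>0$ there is a constant $c_\delta$ with the following property.
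Let $P$ be reversible with respect to $\pi$ on a finite set, let
$1-\beta\ge1/\tau$ with $\tau\ge c_\delta$, and let $\nu\le M\pi$. Then, for
$0<\alpha\le1/2$,
\[
\|\nu P^t-\pi\|_{\rm tv}\le\alpha\quad\text{whenever}\quad
t\ge(\tfrac14+\delta)\tau\log M+c_\delta\tau\log(1/\alpha).
\]
\end{proposition}

\begin{proof}
Choose $p\in(1,2)$, $A>1$ and $\kappa'>0$ such that
\[
\kappa'<\kappa:=\frac{4(p-1)}{p^2}\Big(1-\frac1A\Big)
\quad\text{and}\quad\frac{p-1}{p\kappa'}<\frac14+\delta .
\]
Let $\mathcal E$ be the Dirichlet form of $P^2$. Its spectral gap is at least
$\gamma=1-(1-1/\tau)^2$. For a probability density $h$ with respect to $\pi$, put
$h_t=e^{t(P^2-\mathrm{Id})}h$ and $u=(h_t-A)_+$. Then
\begin{align*}
\frac1p\frac{d}{dt}\|u\|_p^p
&=-\mathcal E(u^{p-1},h_t)\le-\mathcal E(u^{p-1},u)\\
&\le-\frac{4(p-1)}{p^2}\mathcal E(u^{p/2},u^{p/2})
\le-\kappa\gamma\|u\|_p^p .
\end{align*}
The first inequality holds because $u$ is a nondecreasing $1$-Lipschitz function
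of $h_t$. The second is the Stroock--Varopoulos inequality
$(a^{p-1}-b^{p-1})(a-b)\ge4(p-1)p^{-2}(a^{p/2}-b^{p/2})^2$ for $a,b\ge0$.
For the third, note that $\pi(u>0)\le1/A$, so that the variance of $u^{p/2}$ is at
least $(1-1/A)\|u\|_p^p$. Hence
$\|h_t\|_p\le A+e^{-\kappa\gamma t}\|h\|_p$.

Let $s=\lceil\tau\rceil$. Since $|z^s-e^{s(z-1)}|\le1/s$ for $z\in[0,1]$,
Proposition~\ref{RT} shows that $P^{2s}-e^{s(P^2-\mathrm{Id})}$ has norm at most
$4s^{-2(p-1)/p}$ on $\ell_p$. Moreover $\gamma s\to2$ as $\tau\to\infty$.
For large $\tau$ we therefore have
\[
\|P^{2s}h\|_p\le A+e^{-2\kappa'}\|h\|_p .
\]
We iterate this, starting with $h=\nu/\pi$, for which $\|h\|_p\le M^{(p-1)/p}$.
After $\lceil(p-1)\log M/(2p\kappa')\rceil$ iterations the norm is at most
$1+A/(1-e^{-2\kappa'})$. For large $\tau$ this takes at most
$(\frac14+\delta)\tau\log M+4\tau$ steps. Finally, by Proposition~\ref{RT},
$P^t-S$ has norm at most $4e^{-2(p-1)t/(p\tau)}$ on $\ell_p$. Thus a further
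$O_\delta(\tau\log(1/\alpha))$ steps suffice.
\end{proof}

\subsection{Hiding a Markov chain in a density}
A \emph{hidden chain} consists of a finite set $\mathcal X$ with a starting state
$o$, sizes $u_i\ge u_o=1$, weights $w_i>0$, values $F_i\in[-1,1]$, and a
transition matrix $Q$ with
\[
u_iQ(i,j)=u_jQ(j,i),\qquad Q(i,i)\ge1/2 .
\]
Let $\bar\pi$ be the distribution proportional to $u_iw_i$, and let
$\bar S=\sum_iF_i\bar\pi(i)$. We say that the relaxation time is at most $T$ if,
for all $G\in\mathbb R^{\mathcal X}$,
\begin{equation}\label{hgap}
\min_c\sum_iu_iw_i(G_i-c)^2\le
\frac T2\sum_{i,j}u_iQ(i,j)\min\{w_i,w_j\}(G_i-G_j)^2 .
\end{equation}
This is the relaxation time of the Metropolis chain for $\bar\pi$ with proposal
$Q$. Every finite, lazy, ergodic, reversible chain is an example with constant
weights.

An \emph{explorer} is a randomized procedure which grows a forest and then
returns a number. Each node of the forest has a state in $\mathcal X$. The
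explorer may create roots with state $o$ for free. In one \emph{step} it selects
any existing node, of state $i$ say, and obtains a child whose state is drawn
from $Q(i,\cdot)$. Of a node in state $i$ it sees only $w_i$, $F_i$, and whether
$i=o$.

\begin{theorem}\label{transfer}
Fix $T\ge2$ and $0<\delta\le1/20$. Let $d\to\infty$, and let $\tau$ and the
integers $\lambda,n$ satisfy
\[
1\le\lambda\le d^{1/3},\qquad n\le Z:=d^\lambda,\qquad
\frac{\tau}{\lambda^2d}\to\infty,\qquad\frac n\tau\to\infty .
\]
To every hidden chain with $\sum_iu_i\le Z$ and relaxation time at most $T$ one
can assign a random input $(f,\rho,\nu)$ such that the following holds.
\begin{enumerate}[\rm(i)]
\item The distribution $\nu$ is uniform on a deterministic set which does not
depend on the hidden chain, and
\[
\|f\|_\infty\le1,\qquad|S(f)-\bar S|\le2Z^{-6},\qquad
\nu\le\frac{2}{\delta\,\bar\pi(o)}\,\pi .
\]
\item With probability $1-o(1)$ we have $1-\beta\ge1/\tau$.
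\item For every algorithm with $n$ queries there is an explorer, not depending on
the hidden chain, with at most $(1+7\delta)Tn/\tau$ steps. The law of its output
is within total variation distance $o(1)$ of the law of the output of the
algorithm on the random input.
\end{enumerate}
The terms $o(1)$ are uniform in the hidden chain and the algorithm.
\end{theorem}

Each state will be replaced by many vertices of a random graph, and each vertex
by a region of the cube in which the Metropolis chain mixes quickly. Neighboring
regions are joined by isolated edges, called doors. Doors can only be found by
trial. The construction makes the best rate of finding them almost equal to the
rate at which the Metropolis chain passes through them.

\begin{proof}
\emph{Step 1: the random graph.}
Choose $q\in(\delta/2,\delta]$ and an integer $m$ with
\begin{equation}\label{tau}
\tau=(1+3\delta)\,\frac{2d\,2^m\,T}{q}.
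\end{equation}
Then $m\to\infty$, $\lambda^2=o(2^m)$ and $m=O(\lambda\log d)$.

Put $N=Z^6$. Let $V$ be the disjoint union of sets $V_i$ of size
$\lceil Nu_i\rceil$, where $V_o=\{1,\dots,N\}$. Thus $|V|\le2Z^7$. In each of $d$
layers every vertex has one \emph{out-end} and one \emph{in-end}. Independently
in each layer, choose uniformly a partial matching of out-ends with in-ends which
has, for all $i,j$, exactly
\[
E_{ij}=\lceil qNu_iQ(i,j)\rceil=E_{ji}
\]
pairs from $V_i$ to $V_j$. This is possible because
$\sum_jE_{ij}\le q|V_i|+Z\le|V_i|$. Vertices and ends inherit the weight and the
value of their state.

\emph{Step 2: the input.}
Let $\Lambda=\lceil\sqrt d\,\rceil^{40\lambda}\ge Z^{20}$. We encode the numbers
$1,\dots,\Lambda$ by $40\lambda$ blocks of $\lceil\sqrt d\,\rceil$ bits, with a
single one in each block. The coordinates of the cube are divided into registers
\[
(\text{label},\ \text{name},\ \text{check},\ z_1,\ z_2,\ y)
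\]
and one spare bit, which is zero in all subcubes below. Each of the first three
registers has space for one such number, $z_1$ and $z_2$ have $m$ bits each, and
$y$ has the remaining $k=d-O(d^{5/6})$ bits. An empty register is written
$\zero$. Put $J=2k+1$ and
\[
\sigma(y)=\sum_{j=1}^kj\,y_j\bmod J,
\]
where residues are stored as numbers in $\{1,\dots,J\}$.

Given the graph, we make the following choices independently.
\begin{itemize}
\item A vertex $v\in V_o$ has the label $s_v=v$. Every other vertex has a uniform
label $s_v\in\{1,\dots,\Lambda\}$.
\item Every matched pair of ends, and every unmatched end, has a uniform name in
$\{1,\dots,\Lambda\}$. We write $\kappa_e$ for the name carried by the end $e$.
\item Every end has a uniform \emph{secret}
$(t_e,\zeta_e)\in\mathbb Z_J\times\{0,1\}^m$.
\end{itemize}
The \emph{chamber} of $v$ is the subcube
$C_v=(s_v,\zero,\zero,\zero,\zero,*^k)$. For each end $e$ of $v$ and each
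$y\in\{0,1\}^k$ there is a \emph{room}
\[
R_{e,y}=\begin{cases}
(\zero,\ \kappa_e,\ \sigma(y)+t_e,\ \zeta_e,\ *^m,\ y)&\text{for an out-end},\\
(\zero,\ \kappa_e,\ \sigma(y)+t_e,\ *^m,\ \zeta_e,\ y)&\text{for an in-end}.
\end{cases}
\]
A \emph{corridor} of subcubes $A_0(e,y),\dots,A_H(e,y)$ leads from the point
$(s_v,\zero,\zero,\zero,\zero,y)$ of the chamber to this room. We first change
the name, check and $z$ registers to their final form, one letter at a time, and
then we clear the label. A change between $0$ and $1$ passes through $*$. After
padding by repetitions we may take $H=240\lambda+4m$, so that $H^2=o(2^m)$. Two
consecutive subcubes are equal, or one is a half of the other.

Define
\[
\rho_v=w_v\sum_{e\text{ end of }v}\Big[\delta U_{C_v}
+2^{-k}\sum_y\Big(U_{R_{e,y}}
+\frac{\delta}{H+1}\sum_{l=0}^HU_{A_l(e,y)}\Big)\Big]
\]
and
\[
\rho=\sum_v\rho_v,\qquad f=\frac1\rho\sum_vF_v\rho_v\ \text{ on }D,\qquad
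\nu=\frac1N\sum_{v\in V_o}U_{C_v}.
\]
The subcubes are allowed to overlap. The mass of $\rho_v$ is $2d(1+2\delta)w_v$,
of which a fraction $\delta/(1+2\delta)$ belongs to the chamber term. Since
$1\le|V_i|/(Nu_i)\le1+1/N$, assertion (i) follows.

\emph{Step 3: the spectral gap of the graph.}
Call a matched pair $(e,e')$ \emph{good} if $t_e\ne t_{e'}$. For
$G\in\mathbb R^V$ let
\[
\cL(G)=\sum_{(e,e')\text{ good}}\min\{w_e,w_{e'}\}\,(G(v)-G(v'))^2,
\]
where $v,v'$ are the vertices of $e,e'$. Let $G_i$ and $\Var_i$ be the mean and
variance of $G$ on $V_i$. By symmetry, the expected contribution of one layer is
\[
\Big(1-\frac1J\Big)\sum_{i,j}E_{ij}\min\{w_i,w_j\}
\big[(G_i-G_j)^2+\Var_i+\Var_j\big].
\]
We apply \eqref{hgap} to the means. For the variances we keep only the terms
$i=j$ and use $Q(i,i)\ge1/T$. This shows that the expectation is at least
$(1-o(1))\frac{2q}T\min_c\sum_vw_v(G(v)-c)^2$.

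The layers are independent, and each contributes a quadratic form between $0$
and $4\sum_vw_vG(v)^2$. Apply Proposition~\ref{hoeff} in $\ell_2(V,w)$ to the
expected forms minus the actual forms, with $t=d^{5/6}$. Since
$\log|V|=O(d^{1/3}\log d)$, we obtain with probability $1-o(1)$ that
\begin{equation}\label{graph}
\cL(G)\ge(1-o(1))\,\frac{2qd}{T}\,\min_c\sum_vw_v(G(v)-c)^2
\quad\text{for all }G .
\end{equation}

\emph{Step 4: the spectral gap of the Metropolis chain.}
Let $g$ be a function on the cube and put $G(v)=g_{C_v}$. We omit the argument
$g$ of the Dirichlet forms. The density $\rho$ is a sum of terms $\mu\,U_A$, and
by superadditivity the corresponding terms $\mu\,\cD_A$ add up to at most
$\cD_\rho$.

Along a corridor, Lemma~\ref{cube} and the Cauchy--Schwarz inequality give
$(g_{A_l}-g_{A_0})^2\le H\sum_{l'}\cD_{A_{l'}}$. The average over $y$ of
$(g_{A_0(e,y)}-G(v))^2$ equals $\Var_{C_v}(g)\le\cD_{C_v}$. Therefore
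\[
\Theta:=\sum_v\sum_{e\text{ end of }v}w_v2^{-k}\sum_y
\max_l\big(g_{A_l(e,y)}-G(v)\big)^2\le\frac{2H(H+1)}\delta\,\cD_\rho .
\]
Thus $\Theta=o(2^m)\cD_\rho$. On each subcube we split the mean square into a
variance and a squared mean, and obtain
\begin{equation}\label{inside}
\sum_v\sum_x\rho_v(x)(g(x)-G(v))^2\le\cD_\rho+(1+\delta)\Theta
=o(2^m)\,\cD_\rho .
\end{equation}

Now let $(e,e')$ be a good pair with out-end $e$. There is a unique
$j\in\{1,\dots,k\}$ with $t_e-t_{e'}\equiv\pm j\pmod J$. For exactly half of all
$y$, flipping $y_j$ gives a $y'$ with $\sigma(y')+t_{e'}=\sigma(y)+t_e$. For these
$y$ the points
\[
x=(\zero,\kappa_e,\sigma(y)+t_e,\zeta_e,\zeta_{e'},y),\qquad
x'=(\zero,\kappa_e,\sigma(y)+t_e,\zeta_e,\zeta_{e'},y')
\]
are neighbors and lie in $R=R_{e,y}$ and $R'=R_{e',y'}$, respectively. We call
this connection a \emph{door} and give it the weight
$\omega=2^{-k}\min\{w_e,w_{e'}\}$. Each room belongs to at most one door, so doors
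on the same edge of the cube use different summands of $\rho$. Hence
\[
\sum_{\text{doors}}\omega\,(g(x)-g(x'))^2\le2^m\cD_\rho,\qquad
\sum_{\text{doors}}\omega\,(G(v)-G(v'))^2=\tfrac12\cL(G).
\]
We pass from $G(v)$ to $G(v')$ through $g_R$, $g(x)$, $g(x')$ and $g_{R'}$.
The triangle inequality and the last bound of Lemma~\ref{cube} yield
\[
\sqrt{\cL(G)/2}\le\sqrt{2^m\cD_\rho}
+2\sqrt{\frac{2^{m+1}}{m+1}\cD_\rho}+2\sqrt\Theta
\le(1+o(1))\sqrt{2^m\cD_\rho}.
\]
Combining this with \eqref{graph} and \eqref{inside} gives
\begin{align*}
\sqrt{\cV_\rho(g)}&\le\sqrt{o(2^m)\cD_\rho}
+\Big(2d(1+2\delta)\min_c\sum_vw_v(G(v)-c)^2\Big)^{1/2}\\
&\le\Big((1+2\delta+o(1))\,\frac{2\cdot2^mT}{q}\,\cD_\rho\Big)^{1/2}.
\end{align*}
By \eqref{gap} and \eqref{tau} we have $1-\beta_1\ge1/\tau$ for large $d$. A flip
of the spare bit is always rejected, so all eigenvalues are at least $-1+2/d$.
This proves (ii).

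\emph{Step 5: a restricted oracle.}
Say that a point with last register $y$ \emph{fits} the end $e$ if its check
register is $\sigma(y)+t_e$ and it has $\zeta_e$ in the $z$ register which is
fixed in the rooms of $e$. For a given end, a point fits at most one value of the
secret. The order of the changes in a corridor ensures the following:
\begin{equation}\label{guard}
\parbox{0.8\textwidth}{if $\rho_v(x)>0$, then $x$ has the label $s_v$, or $x$ has
the name of an end of $v$ and fits this end.}
\end{equation}
The restricted oracle keeps a set of \emph{known} vertices, initially empty. It
treats a query $x$ as follows.
\begin{enumerate}[(a)]
\item If $x$ has a label $v\le N$ which no known vertex has, then $v$ becomes
known.
\item If $x$ has the name of an end of a known vertex, take the first such end
$e$, in the order in which ends became known. If $e$ is matched to an end $e'$ of
an unknown vertex and $x$ fits $e'$, then this vertex becomes known. We call this
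a \emph{success}.
\item The answer is computed from the sums of $\rho_v(x)$ and of $F_v\rho_v(x)$
over the known vertices.
\end{enumerate}

Except with probability $O(Z^{16}/\Lambda)$, all labels and all independently
drawn names are distinct. In that case, by \eqref{guard}, a wrong answer requires
that $x$ contains the label of an unknown vertex outside $V_o$, or the name of an
end which is carried by no known vertex. The restricted run has not used these
$O(Z^8)$ numbers, so they are still uniform given the run. Each query therefore
contains one of them with probability $O(Z^8/\Lambda)$. With probability
$1-o(1)$, all $n$ answers are correct.

\emph{Step 6: from the graph to a forest.}
Consider a random forest with roots $1,\dots,N$ of state $o$, in which every node
has $2d$ ends as before. Apart from the end leading to its parent, each end of a
node of state $i$ is independently unmatched with probability $1-q$. Otherwise it
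is matched to the opposite end, in the same layer, of a new node whose state has
law $Q(i,\cdot)$. Labels, names and secrets are chosen as before, except that a
non-root of state $o$ has a uniform label in $\{1,\dots,N\}$. The restricted
oracle is defined on this forest as well, with $v$ in (a) meaning the root $v$.

We couple the two restricted runs. Whenever a vertex becomes known, we expose
which of its ends are matched, and to which ends. Since at most $2n$ vertices
become known, this involves $O(Z^2)$ ends and vertices. In the graph, given the
earlier exposures, a new end in $V_i$ is matched into $V_j$ with probability
\[
\frac{E_{ij}-O(Z^2)}{|V_i|-O(Z^2)}=qQ(i,j)+O(Z^2/N).
\]
Its partner is then uniform among the unexposed opposite ends of $V_j$ in that
layer. In particular, it belongs to a vertex involved earlier with probability
$O(Z^2/N)$. Since $|\mathcal X|\le Z$, each exposure can be coupled with the
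forest, including the label, with failure probability $O(Z^3/N)$.

The runs can otherwise differ only if rule (a) is applied to the label of a node
which is exposed but unknown. In the forest these labels are uniform given the
run, so this has probability $O(nZ^2/N)$. Altogether the runs agree with
probability $1-O(Z^5/N)=1-o(1)$.

\emph{Step 7: the explorer.}
An explorer can carry out the run on the forest. It draws for itself the labels,
the names, the secrets, and the decisions which ends are matched. It creates a
root in (a), and it makes one step for each success. To compute the answers it
needs only what it sees of the known nodes.

Suppose that a query tests an end for which $l$ values of the partner's secret
have already failed. Given the past of the run, a success has probability at most
\[
\frac{q/(J2^m)}{1-ql/(J2^m)}\le\frac{q}{(1-q)J2^m}
\le\frac{1+3\delta+o(1)}{1-\delta}\cdot\frac T\tau ,
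\]
by \eqref{tau} and $J=(2-o(1))d$. The number of successes is thus dominated by a
binomial variable whose mean tends to infinity. By Chebyshev's inequality it
exceeds $(1+7\delta)Tn/\tau$ with probability $o(1)$. We stop the explorer before
this happens, which proves (iii).
\end{proof}

\subsection{A chain which is hard to explore}\label{hard}
Our chain drifts along a long path and then moves between two states $+$ and $-$.
Along the path the stationary mass grows by a factor of about $M$. This growth
cannot be stored in the sizes alone, since $M$ may be much larger than $Z$. We
therefore cut the path into stages. Inside a stage the unobserved size grows.
At its end the size is reset and the observed weight jumps.

Fix $0<\delta\le1/20$ and a large integer $K$, and put
\begin{gather*}
r=\lceil1/\delta\rceil,\qquad a=(r+1)^2,\qquad b=r^2,\qquad T=4a(a/b)^K,\\
I=\Big\lfloor\frac r{2K}\log\frac{\delta^2M}{3a}\Big\rfloor,\qquad L=IK-1 .
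\end{gather*}
We assume that $M$ is so large that $I\ge1$. The states are the \emph{levels}
$o=0,1,\dots,L$ and the two states $\pm$. The level $i=sK+j$ with $0\le j<K$ is
\emph{position} $j$ of \emph{stage} $s$. For a parameter $|\theta|\le1/2$ set
\begin{align*}
u_i&=(a/b)^j,& w_i&=(a/b)^{sK},& F_i&=0,\\
u_\pm&=\frac{a\,u_L}{2\delta}(1\pm\theta),& w_\pm&=w_L .
\end{align*}
The values $F_\pm$ will be chosen later. For $i<L$ let
\[
Q(i,i+1)=\frac aT,\qquad Q(i+1,i)=\frac aT\,\frac{u_i}{u_{i+1}},
\]
and let
\[
Q(L,\pm)=\frac a{2T},\qquad Q(\pm,L)=\frac{\delta}{T(1\pm\theta)},\qquad
Q(\pm,\mp)=\frac1{2T(1\pm\theta)} .
\]
With the remaining probability, which is at least $1/2$, the chain stays where it
is. Inside a stage the backward probability is $b/T$.

\begin{lemma}\label{basic}
This hidden chain has relaxation time at most $T$, and
$2/(\delta\bar\pi(o))\le M$. The mass $c_*=\bar\pi(\{+,-\})$ does not depend on
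$\theta$ and is at least $1/(1+\delta)$.
\end{lemma}

\begin{proof}
Put $\mu_i=u_iw_i$. Then $\mu_i=(a/b)^i$ on the levels, and
$\mu_*:=\mu_++\mu_-=a\mu_L/\delta$. The levels have total mass at most
$\mu_La/(a-b)\le\delta\mu_*$, which gives the claim on $c_*$. Since
$\log(a/b)\le2/r$, we also get
$2/(\delta\bar\pi(o))\le3a\delta^{-2}(a/b)^{IK}\le M$.

For \eqref{hgap} we may subtract a constant so that $G_++G_-=0$. Put
$G_{L+1}=0$. The right-hand side of \eqref{hgap} is at least
\[
\sum_{i=0}^La\mu_i(G_{i+1}-G_i)^2+\frac{\mu_*}4(G_+-G_-)^2 .
\]
The last term equals $\mu_+G_+^2+\mu_-G_-^2$. With $h_i=\sqrt{\mu_i}\,G_i$ and
$h_{L+1}=0$, the sum equals
\[
\sum_{i=0}^L(\sqrt a\,h_i-\sqrt b\,h_{i+1})^2
\ge(\sqrt a-\sqrt b)^2\sum_{i=0}^Lh_i^2=\sum_{i=0}^L\mu_iG_i^2,
\]
by the triangle inequality. This proves \eqref{hgap}.
\end{proof}

An explorer may branch, and it can see when a node changes its stage. The next
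lemma shows that this hardly helps it to traverse the path.

\begin{lemma}\label{cross}
There is a choice of $K$, depending only on $\delta$, such that the following
holds for all sufficiently large $M$, all $\theta$ and $F_\pm$, and every
explorer with a bounded number of steps. With probability at least
$1-\delta^2/40$, either no node of state $\pm$ is created, or at least
\[
B_1=(1-4\delta)\,\frac T4\log M
\]
steps start from nodes whose state is a level.
\end{lemma}

\begin{proof}
Fix a stage, and let
\[
K_0=\lceil\delta K\rceil,\qquad
B=\Big\lfloor\frac{(1-2\delta)KT}{2r+1}\Big\rfloor .
\]
Call a node \emph{marked} if it or one of its ancestors is at position $K_0$ of
this stage. An \emph{exit} is a step from a marked node which moves backward from
position $1$ or forward from position $K-1$. The stage is \emph{cheap} if one of
the first $B$ steps from marked nodes is an exit.

We modify the experiment as follows. The position of a child of a marked node is
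that of its parent plus an independent increment, which is $1$, $-1$ or $0$ with
probabilities $a/T$, $b/T$ and $1-(a+b)/T$. Positions now range over
$\mathbb Z$, and every marked node is shown to the explorer as if it were at
position $K_0$. The two experiments agree until the first exit. In the modified
one, the shape of the forest and the marks are independent of the increments, and
we condition on them.

Each of the first $B$ steps from marked nodes starts at a position $K_0+Y$, where
$Y$ is a sum of at most $B$ increments. Since $a-b=2r+1$, we have
$0\le\E Y\le(1-2\delta)K$. To start at position $1$ or $K-1$ therefore requires a
downward or an upward deviation of at least $\delta K-2$, respectively. For
$|\xi|\le1$ the inequality $e^\xi\le1+\xi+\xi^2$ gives
$\E e^{\xi(Y-\E Y)}\le e^{2aK\xi^2}$. With $\xi=\mp K^{-1/2}$, each of the two
deviations has probability at most $e^{2a+2-\delta\sqrt K}$. The exit itself then
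has probability at most $a/T$. As $B/T\le K$, the stage is cheap with probability
at most
\[
2aK\,e^{2a+2-\delta\sqrt K}.
\]
Choose $K$ such that this is at most $\delta^3/40$. By Markov's inequality, with
probability at least $1-\delta^2/40$ at most $\delta I$ stages are cheap.

If a node of state $\pm$ is created, then every stage has an exit. The steps from
marked nodes up to the first exit start inside the stage, so they are different
steps for different stages. This gives at least $(1-\delta)IB$ steps. Finally,
$T\ge2(2r+1)/\delta$ implies $B\ge(1-\frac52\delta)KT/(2r+1)$, and we have
$r/(4r+2)\ge\frac14(1-\frac\delta2)$. Since
$(1-\delta)(1-\frac52\delta)(1-\frac\delta2)>1-4\delta$, it follows that
$(1-\delta)IB\ge B_1$ for large $M$.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}\label{main}
Let $2\le p\le\infty$. Consider a sequence of parameters $(d,\tau,M,\e)$ with
$0<\e\le1/2$. Let $n^*$ be given by \eqref{nstar}, and put
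$\lambda=\lceil\log n^*/\log d\rceil$. Assume that
\[
d\to\infty,\qquad M\to\infty,\qquad\lambda\le d^{1/3},\qqu\frac{\tau}{\lambda^2d}\to\infty .
\]
Then
\[
\comp_p=(1+o(1))\,\tau\Big(\frac2{\e^2}+\frac{\log M}4\Big).
\]
The upper bound is attained by $S_{n,n_0}$, clipped to $[-1,1]$.
\end{theorem}

If $n^*$ is polynomial in $d$, then $\lambda$ is bounded and the last two
assumptions reduce to $\tau/d\to\infty$. For $p=\infty$ the clipping has no
effect.

\begin{proof}
Fix $0<\delta\le1/20$.

\emph{Upper bound.}
Take $n_0$ from Proposition~\ref{mix} with $\alpha=\delta\e^2/4$, and let
$n=\lceil2\tau/((1-\delta)\e^2)\rceil$. Since $|S(f)|\le1$, clipping does not
increase the error, and the squared error after clipping is at most $4$. We
compare with the stationary chain and use Proposition~\ref{stat}. The mean square
error is at most $2\tau/n+4\alpha\le\e^2$. Moreover
$\log(1/\alpha)=o(\e^{-2}+\log M)$, so $n+n_0\le(1+4\delta+o(1))n^*$.

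\emph{Lower bound.}
Suppose that, along a subsequence, error $\e$ is guaranteed with
$n=\lfloor(1-17\delta)n^*\rfloor$ queries. We use the hidden chains of
Section~\ref{hard}, with $K$ from Lemma~\ref{cross}. They satisfy
$\sum_iu_i=O(\log M)=o(n^*)$, so Theorem~\ref{transfer} applies. By
Lemma~\ref{basic}, the random input lies in
$\mathcal F_\infty\subset\mathcal F_p$ with probability $1-o(1)$. We obtain an
explorer whose number of steps is at most
\begin{equation}\label{budget}
(1-10\delta)\,T\Big(\frac2{\e^2}+\frac{\log M}4\Big).
\end{equation}
Passing to a further subsequence, there are two cases.

\emph{Case 1: $\e$ is bounded away from zero.}
Then \eqref{budget} is eventually smaller than $B_1$. Take $\theta=0$ and
$F_+=F_-=s$ with $s\in\{-1,1\}$, so that $\bar S=sc_*$. By Lemma~\ref{cross},
with probability at least $0.99$ no node of state $\pm$ is created. On this event
the run is the same for both signs. Hence for one sign $s$ the output $Y$ of the
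algorithm satisfies
\begin{equation}\label{sign}
\Pr(sY\le0)\ge0.49-o(1).
\end{equation}
As $c_*\ge20/21$, this contradicts $\e^2\le1/4$.

\emph{Case 2: $\e\to0$.}
Take $F_\pm=\pm1$, so that $\bar S=c_*\theta$, and let
$|\theta|\le h:=\e\sqrt{10/\delta}$. The explorer can recognize the states $\pm$.
We stop it, with output zero, if it is about to make more than
$B_2=2(1-10\delta)T/\e^2$ steps from these states. By \eqref{budget} and
Lemma~\ref{cross}, this has probability at most $\delta^2/40$. Let $\hat\theta$ be
the output divided by $c_*$ and clipped to $[-h,h]$. Its squared error is at most
$4h^2$, and $Z^{-6}=o(\e)$. Thus Theorem~\ref{transfer} gives, uniformly in
$\theta$ and for large $d$,
\begin{equation}\label{est}
\E(\hat\theta-\theta)^2\le\frac{(\e+2Z^{-6})^2}{c_*^2}
+4h^2\Big(\frac{\delta^2}{40}+o(1)\Big)\le(1+4\delta)\e^2 .
\end{equation}

Now condition on the internal randomness of the explorer and reveal the states of
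all nodes. Steps from levels have laws which do not depend on $\theta$. A step
from $\pm$ changes the state with probability
$\psi=(1+2\delta)/(2T(1\pm\theta))$. Given a change, the law of the new state does
not depend on $\theta$. Since $h\to0$ and $T\ge4/\delta^2$, the Fisher information
of such a step is eventually
\[
\frac{\psi}{(1\pm\theta)^2(1-\psi)}\le\frac{1+3\delta}{2T}.
\]
The scores of successive steps are martingale differences. The total information
is therefore at most $(1+3\delta)B_2/(2T)\le(1-7\delta)\e^{-2}$. For the prior of
Proposition~\ref{vT} we obtain
\[
\E(\hat\theta-\theta)^2\ge\frac{1}{(1-7\delta)\e^{-2}+\delta\e^{-2}}
\ge(1+6\delta)\e^2,
\]
which contradicts \eqref{est}. Since $\delta$ was arbitrary, the proof is
complete.
\end{proof}

Thus the leading term $2/(n(1-\beta))$ of the bound in \cite{R1} cannot be improved
by a change of algorithm. To first order, the minimal cost is the same for all
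$p\ge2$. In particular, it does not involve the quantity $\|1/\pi\|_\infty$ which
enters the $\ell_2$-bound of \cite{R1} for the unclipped average.

Explicit upper bounds for time averages go back at least to Aldous \cite{A87}.
In \cite{R2} there are lower bounds for the error of $S_{n,n_0}$ itself, and the
suggested burn-in is shown to nearly minimize the upper bound. These results do
not concern other algorithms. Math\'e and Novak \cite{MN} proved a lower bound for
all algorithms on densities with a bounded ratio of values, a class in which no
spectral gap is prescribed.

The closest earlier result known to us is that of Chierichetti and Haddadan
\cite{CH}. They bound from below, up to constant factors, the cost of estimating
an average by crawling an unknown graph, in terms of its mixing time and average
degree. In our setting the state space is known, every point can be queried, and
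both terms of the cost are obtained with their constants. For sampling in
continuous spaces, lower bounds up to constant or logarithmic factors were
recently proved under a log-Sobolev inequality \cite{ZS} and for convex bodies
\cite{Ve}.

Several ingredients of Theorem~\ref{transfer} have predecessors. Random paths
were hidden in the cube in \cite{A83}, and random names conceal the levels of a
graph in \cite{Ch}. The checksum $\sigma$ is that of Varshamov and Tenengolts
\cite{VT}, and Step 4 is a decomposition argument in the spirit of \cite{MR}.

\begin{remark}
Theorem~\ref{main} concerns the worst case. The hard densities are irregular and
vanish on most of the cube, and smaller classes may admit better algorithms.
We also do not determine the exact constant when $\tau/d$ stays bounded.
\end{remark}

\section{Burn-in}\label{burn}

The second term of $n^*$ can be isolated. It is the price of one approximate
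sample, by whatever method the sample is produced.

\begin{corollary}\label{sample}
Let the assumptions of Theorem~\ref{main} hold with $\e=1/2$. Consider algorithms
which, for all $(\rho,\nu)$ with $1-\beta\ge1/\tau$ and $\nu\le M\pi$, return a
point whose law is within total variation distance $1/4$ of $\pi$. The least
number of queries of such an algorithm is
\[
\Big(\frac14+o(1)\Big)\,\tau\log M ,
\]
and to first order it is attained by the Metropolis chain.
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{mix}. For the lower bound, use the inputs of
Case 1 above. One more query turns a sample $X$ into the output $Y=f(X)$. Here
$0\le sf\le1$ and $S(sf)\ge20/21-o(1)$, so
\[
\Pr(sY>0)\ge\frac{20}{21}-\frac14-o(1)>0.7
\]
for both signs and large $d$. If the total number of queries is at most
$(1-17\delta)n^*$, this contradicts \eqref{sign}.
\end{proof}

In particular, the constant $1/4$ in Proposition~\ref{mix} cannot be lowered.

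\begin{remark}
If also $\log M/d\to\infty$, then the lower bounds of Theorem~\ref{main} and
Corollary~\ref{sample} hold for a fixed starting point $x_0$ with
$\pi(x_0)\ge1/M$. To see this, carry out the construction with $2^{-d}M$ in place
of $M$. By Theorem~\ref{transfer}(i), any point in the support of $\nu$ can then
serve as $x_0$, and $\log(2^{-d}M)=(1-o(1))\log M$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{A83} D. Aldous, Minimization algorithms and random walk on the $d$-cube,
\emph{Ann. Probab.} \textbf{11} (1983), 403--413.

\bibitem{A87} D. Aldous, On the Markov chain simulation method for uniform
combinatorial distributions and simulated annealing,
\emph{Probab. Engrg. Inform. Sci.} \textbf{1} (1987), 33--46.

\bibitem{CH} F. Chierichetti and S. Haddadan, On the complexity of sampling
vertices uniformly from a graph, \emph{Proc. ICALP}, 2018.

\bibitem{Ch} A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann and
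D. Spielman, Exponential algorithmic speedup by a quantum walk,
\emph{Proc. STOC}, 2003, 59--68.

\bibitem{DS} P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for
finite Markov chains, \emph{Ann. Appl. Probab.} \textbf{6} (1996), 695--750.

\bibitem{DR} R. Douc and C. P. Robert, A vanilla Rao--Blackwellization of
Metropolis--Hastings algorithms, \emph{Ann. Statist.} \textbf{39} (2011),
261--277.

\bibitem{GL} R. D. Gill and B. Y. Levit, Applications of the van Trees inequality:
a Bayesian Cram\'er--Rao bound, \emph{Bernoulli} \textbf{1} (1995), 59--79.

\bibitem{GMM} S. Gou\"ezel, F. Math\'eus and F. Maucourant, Sharp lower bounds for
the asymptotic entropy of symmetric random walks,
\emph{Groups Geom. Dyn.} \textbf{9} (2015), 711--735.

\bibitem{MR} N. Madras and D. Randall, Markov chain decomposition for convergence
rate analysis, \emph{Ann. Appl. Probab.} \textbf{12} (2002), 581--606.

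\bibitem{MN} P. Math\'e and E. Novak, Simple Monte Carlo and the Metropolis
algorithm, \emph{J. Complexity} \textbf{23} (2007), 673--696.

\bibitem{R1} D. Rudolf, Error bounds for computing the expectation by Markov chain
Monte Carlo, arXiv:0906.2359, 2009.

\bibitem{R2} D. Rudolf, Explicit error bounds for Markov chain Monte Carlo,
\emph{Dissertationes Math.} \textbf{485} (2012), 93 pp.

\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices,
\emph{Found. Comput. Math.} \textbf{12} (2012), 389--434.

\bibitem{VT} R. R. Varshamov and G. M. Tenengolts, Codes which correct single
asymmetric errors, \emph{Avtomat. i Telemekh.} \textbf{26} (1965), 288--292.

\bibitem{Ve} S. S. Vempala, A nearly quadratic lower bound for linear optimization
over convex bodies in the membership oracle model, arXiv:2609.30215, 2026.

\bibitem{Za} G. Zanella, Informed proposals for local MCMC in discrete spaces,
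\emph{J. Amer. Statist. Assoc.} \textbf{115} (2020), 852--865.

\bibitem{ZS} H. Zhou and T. Suzuki, Towards the query complexity of sampling under
strong log-concavity and log-Sobolev inequalities, arXiv:2611.05813, 2026.

\end{thebibliography}

\end{document}
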